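# The Exact Asymptotic Minimax Risk of Distributed Subsampling for Quasi-Likelihood Estimators When Few Machines Report

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling probabilities are usually derived for the inverse probability weighted estimator, which leaves open what other rules and estimators could achieve. This paper answers the question when $K$ machines each hold $n$ i.i.d. records and only $r$ machines may report. A machine may decide from its own data and from any amount of feedback. Put $L=\log(K/r)$. We assume fixed dimension and second-moment regularity conditions, and let $n,r,L\to\infty$ with $\min(n,L)=o(r)$ and $L/n$ convergent in $[0,\infty]$. The local asymptotic minimax risk for the quasi-likelihood parameter, over nonparametric neighborhoods, is then $\Gamma^2/(rn^2)$, where $\Gamma$ is an entropy-constrained $L^1$ norm of the influence function. When $L=o(n)$, this equals $(\operatorname{tr}V^{1/2})^2/(2rnL)$ to first order, with $V$ the sandwich covariance. Optimal inverse probability weighting of local scores is therefore inefficient by a diverging factor of order $\min(n,L)$. A two-round Poisson scheme, whose probabilities are stopped products over the local records, comes arbitrarily close to the bound without knowing the distribution. In a normal location model with $L=o(n)$, the improved rate is impossible without feedback. For bounded data with a correct mean model, $L\le n$ and $L^2=O(r)$, it is attainable even when the machines have different distributions.

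## 1 Introduction

Massive data sets are often spread over many sites, each holding a modest number of records. A site can compute on its own records cheaply, but a central analyst can hear from only a small fraction of the sites. The analyst must decide which sites should report and how to use their reports.

Optimal subsampling offers a standard answer. One fixes the inverse probability weighted (IPW) estimator and chooses the probabilities that minimize its asymptotic variance; see Wang, Zhu and Ma (2018), Ting and Brochu (2018) and Ai et al. (2021). Yu et al. (2022) carried this out for quasi-likelihood estimators under Poisson sampling, so that records can be screened in separate blocks or on separate machines. Their probabilities are proportional to the norm of the influence function, capped at one. Chen, Horváth and Richtárik (2022) obtained a rule of the same form for selecting whole machines in federated learning. Other work replaces weighting by a parametric likelihood (Wang and Kim, 2022) or improves second-order terms (Wang and Xi, 2026).

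These results do not say how accurate distributed subsampling can be when both the selection rule and the estimator are free. This paper determines the limit, with its constant, when the budget is the number $r$ of reporting machines. Under the conditions in Section 2, the minimax risk is

$$R_*=\frac{\Gamma_{L/n}^2}{rn^2}\asymp\frac1{rn\min(n,L)},\qquad L=\log(K/r).$$

Uniform selection of machines has risk of order $1/(rn)$, and optimal IPW selection improves only the constant. The optimal rate thus requires a different method. We split the influence function into positive parts and let a machine report with probability proportional to the *product* of one part over its records. The number of reports then estimates the $n$th power of a mean. Stopping the product when it crosses a threshold controls the variance and keeps the estimating equation exactly unbiased.

Several earlier ideas are relevant. Selective reporting under a known likelihood is studied as sensor censoring (Rago, Willett and Bar-Shalom, 1996; Msechu and Giannakis, 2012), and silence is known to carry information (Dhulipala, Fragouli and Orlitsky, 2010). Selecting Gaussian extremes gives logarithmic gains, as in Wang, Yang and Stufken (2019). For normal data this suggests the factor $2L$: hear from the machines with the most extreme averages. A direct extension of that argument would need their tail probabilities to relative accuracy $r^{-1/2}$. Moment conditions do not provide this, especially as $r$ may be arbitrarily large relative to $n$. Our results show that the factor $2L$ is nevertheless attainable when $L=o(n)$, and identify what replaces it otherwise.

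The lower bound follows the Fisher information approach of Barnes, Han and Özgür (2020) and Barnes and Özgür (2021). They constrain bits or mutual information, whereas a report here may reveal an entire local data set. We also use the conditioning argument of Csiszár (1984) and a duality in the spirit of Elfving (1952). The estimator rests on the identity of Wald (1944). Products of the kind used in Section 4 also appear in inference by betting (Waudby-Smith and Ramdas, 2024).

Section 2 introduces the model and an information bound for general protocols. Section 3 derives the minimax risk and a procedure that approaches it. Section 4 treats protocols without feedback and heterogeneous machines. Section 5 makes the comparison with weighted subsampling, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Preliminaries

This section defines the target of estimation and the class of subsampling protocols.

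### 2.1 Models and Assumptions

A record is $z=(x,y)\in\mathbb R^d\times\mathbb R$, with $d$ fixed. Let $\psi$ be twice continuously differentiable with $\dot\psi>0$, and put

$$s(z,\beta)=\{y-\psi(\beta^Tx)\}x,\qquad D(z,\beta)=\dot\psi(\beta^Tx)xx^T.$$

For a law $Q$, let $\beta_Q$ solve $E_Qs(z,\beta)=0$, and write $\Sigma_Q(\beta)=E_QD(z,\beta)$. The vector $\beta_Q$ is the limit of the full-data quasi-likelihood estimator $\hat\beta_{\rm QLE}$. It is the regression parameter when the mean model $E(y\mid x)=\psi(\beta^Tx)$ holds.

Machine $j$ holds the block $Z_j=(z_{j1},\dots,z_{jn})$, for $j=1,\dots,K$. Except in Theorem 6, the $N=Kn$ records are i.i.d. Set

$$L=\log(K/r),\qquad \kappa=L/n,\qquad v=\kappa\wedge1,$$

so that $nv=n\wedge L$. We work near a fixed law $P$.

**Assumption 1.** The solution $\beta_P$ exists and $\Sigma=\Sigma_P(\beta_P)$ is positive definite. The influence function $\varphi=\Sigma^{-1}s(\cdot,\beta_P)$ has positive definite covariance matrix $V$.

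**Assumption 2.** For $\beta_1,\beta_2$ in a ball around $\beta_P$, we have $\|D(z,\beta_1)-D(z,\beta_2)\|\le m(z)\|\beta_1-\beta_2\|$. The function $F=1+\|s(\cdot,\beta_P)\|+\|D(\cdot,\beta_P)\|+m$ satisfies $E_PF^2<\infty$.

**Assumption 3.** As $N\to\infty$, we have $n,r,L\to\infty$ and $\kappa\to\kappa_0\in[0,\infty]$.

**Assumption 4.** $n\wedge L=o(r)$.

Assumptions 1 and 2 are ordinary regularity conditions and involve no exponential moments. Assumption 3 says that a vanishing fraction of machines report. It places no upper bound on $K$ in terms of $n$, and $\kappa$ always converges along a subsequence. Assumption 4 makes the cost of a pilot negligible and is not used for the lower bound.

Define the neighborhoods

$$\mathcal N_\epsilon=\Big\{Q:\int F^2\,d|Q-P|\le\epsilon\Big\}.$$

For small $\epsilon$, every $Q\in\mathcal N_\epsilon$ has a unique $\beta_Q$. We write $Q\to P$ for a sequence $Q_N\in\mathcal N_{\epsilon_N}$ with $\epsilon_N\to0$.

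### 2.2 General Subsampling Protocols

> **Algorithm 1: General protocol**
>
> **Initialization.** Draw a random seed $\omega$, independent of the data.
>
> **Polling.** At each of finitely many steps $t$, use $\omega$ and all earlier replies to choose a machine $j_t$ and a measurable set $A_t$ of blocks. The machine reports $Z_{j_t}$ if $Z_{j_t}\in A_t$, and is silent otherwise.
>
> **Estimation.** Output any function $\hat\beta$ of the transcript $\mathcal T$, which consists of $\omega$ and all replies.

Let $H$ be the set of machines that report. The protocol has *budget $r$* under $Q$ if $E_Q|H|\le r$. The number of steps is unrestricted, and polls and silences are free. Once a machine has reported, the center can simulate all its later messages, and private coins can be included in $\omega$. The definition therefore covers Poisson sampling, thresholding and adaptive multi-round selection, with messages of any length.

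For $g\ge0$, let $\operatorname{Ent}_Q(g)=E_Q(g\log g)-(E_Qg)\log E_Qg$. Define the convex cone

$$\mathcal C_\kappa(Q)=\{g\in L^2(Q):g\ge0,\ \operatorname{Ent}_Q(g)\le\kappa E_Qg\},$$

with no entropy constraint when $\kappa=\infty$. For $h\in L^2(Q;\mathbb R^d)$ with mean zero, put

$$|h|_{\kappa,Q}=\sup\{\|E_Q(qh)\|:q\in\mathcal C_\kappa(Q),\ E_Qq=1\}.$$

We omit $Q$ from the notation when $Q=P$. Finally, let

$$S_j=\sum_{i=1}^nh(z_{ji}),\qquad I(Q,h)=E_Q\Big\|E_Q\Big(\sum_jS_j\Bigm|\mathcal T\Big)\Big\|^2 .$$

If $h$ is the score of one record, then $I(Q,h)$ is the trace of the Fisher information in the transcript.

**Theorem 1.** *For every such $Q$ and $h$, and every protocol with budget $r$ under $Q$,*

$$I(Q,h)\le\sum_jE_Q\{\|S_j\|^21(j\in H)\}+rn\,\lambda_{\max}(E_Qhh^T).\tag{1}$$

*If $L\ge2$, then also*

$$\sum_jE_Q\{\|S_j\|^21(j\in H)\}\le(1+e_L)\,rn^2|h|_{\kappa,Q}^2,\tag{2}$$

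*where $e_L$ depends only on $L$ and $d$, and $e_L\to0$ as $L\to\infty$.*

**Remark 1.** Conditioning a block on an event of probability $r/K$ changes its law by relative entropy $L$, which is $\kappa$ per record. This is how the entropy constraint arises.

## 3 Optimal Subsampling of Machines

We first identify the minimax risk and then construct a Poisson scheme that approaches it.

### 3.1 The Minimax Risk

A *splitting* of $f\in L^2(P;\mathbb R^d)$ is a finite representation

$$f=c+\sum_{k=1}^Ju_kg_k,\qquad c\in\mathbb R^d,\quad\|u_k\|=1,\quad g_k\ge0.$$

Its *cost* is $\sum_kEg_k$. Let $\Gamma_\kappa(f)$ be the infimum of the cost over splittings with every $g_k\in\mathcal C_\kappa$. Write

$$\Gamma_\kappa=\Gamma_\kappa(\varphi),\qquad R_*=\frac{\Gamma_\kappa^2}{rn^2}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the function $\kappa\mapsto\Gamma_\kappa$ is finite, positive, nonincreasing and continuous on $(0,\infty]$. Moreover,*

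$$\Gamma_\kappa=\sup\{E(\varphi^Th):h\text{ bounded},\ Eh=0,\ |h|_\kappa\le1\},\tag{3}$$

$$\lim_{\kappa\to0}(2\kappa)^{1/2}\Gamma_\kappa=\operatorname{tr}V^{1/2},\qquad\Gamma_\infty=\min_cE\|\varphi-c\|.\tag{4}$$

It follows that $R_*\asymp(rn^2v)^{-1}$, and

$$R_*\sim\frac{(\operatorname{tr}V^{1/2})^2}{2rn\log(K/r)}\quad(\kappa_0=0),\qquad R_*\sim\frac{(\min_cE\|\varphi-c\|)^2}{rn^2}\quad(\kappa_0=\infty).$$

As is usual in local asymptotic minimax theory, we truncate the loss and remove the truncation last. For a protocol with output $\hat\beta$, put

$$\rho_N(\epsilon,\Lambda)=\sup_{Q\in\mathcal N_\epsilon}E_Q\Big\{\Lambda\wedge\frac{\|\hat\beta-\beta_Q\|^2}{R_*}\Big\}.$$

**Theorem 3.** *Under Assumptions 1–3, every sequence of protocols with budget $r$ throughout a fixed neighborhood of $P$ satisfies*

$$\lim_{\Lambda\to\infty}\lim_{\epsilon\to0}\liminf_{N\to\infty}\rho_N(\epsilon,\Lambda)\ge1.$$

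*Suppose in addition that $\kappa_0=0$, that $x$ is bounded, and that $P$ belongs to a canonical generalized linear model with mean function $\psi$ and unit dispersion. Then the bound still holds when the neighborhoods are restricted to that parametric model, with the law of $x$ known.*

### 3.2 Optimal Subsampling Strategy

A splitting reduces the problem to estimating means of positive functions. Consider one such mean $\mu=E_Qg$. Suppose that we have a pilot value $\tilde\mu$, a group of $K'$ machines and a target of $r'$ reports. Put $M=K'/r'$. Machine $j$ computes

$$W_{j,t}=\prod_{i=1}^t\frac{g(z_{ji})}{\tilde\mu},\qquad\tau_j=n\wedge\inf\{t:W_{j,t}>M\},\qquad p_j=1\wedge\frac{W_{j,\tau_j}}M.\tag{5}$$

It draws $\delta_j\sim\text{Bernoulli}(p_j)$. If $\delta_j=1$, it sends $\tau_j$ and $w_j=\max(1,W_{j,\tau_j}/M)$. The center solves

$$\sum_j\delta_jw_je^{-\tau_j\hat a}=r'\tag{6}$$

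and estimates $\mu$ by $\tilde\mu e^{\hat a}$.

By Wald's identity, (6) is exactly unbiased at $a=\log(\mu/\tilde\mu)$. If no product crosses $M$, then $\hat a=n^{-1}\log(\sum_j\delta_j/r')$. A relative error of order $r'^{-1/2}$ in the count thus becomes a relative error of order $n^{-1}r'^{-1/2}$ in $\mu$. Crossings turn out to be negligible if $\operatorname{Ent}_Q(g)/\mu$ stays below $\kappa$ by a fixed factor.

Giving $r_k$ reports to the $k$th part of a splitting therefore yields total variance $\sum_k\mu_k^2/(n^2r_k)$. The best allocation has $r_k\propto\mu_k$ and variance $(\sum_k\mu_k)^2/(rn^2)$. This is the quantity minimized in the definition of $R_*$.

### 3.3 Practical Implementation

The splitting must be learned from a pilot. Fix $\eta\in(0,1)$. Let $\tilde P$ be the empirical law of the pilot records, let $\tilde\beta$ be their quasi-likelihood estimator, and put

$$\tilde\varphi=\Sigma_{\tilde P}(\tilde\beta)^{-1}s(\cdot,\tilde\beta).$$

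We use one of two rules.

**Rule A, for $\kappa_0=0$.** Let $(\tilde\sigma_i^2,\tilde e_i)$ be the eigenvalues and orthonormal eigenvectors of $E_{\tilde P}\tilde\varphi\tilde\varphi^T$. Take $c=0$, the $J=2d$ directions $\pm\tilde e_i$, and

$$g_{i,\pm}=\frac{\{\lambda_i^{-2}+(\tilde e_i^T\tilde\varphi)^2\}^{1/2}\pm\tilde e_i^T\tilde\varphi}2,\qquad\lambda_i=\frac{\{2(1-\eta)\kappa\}^{1/2}}{\tilde\sigma_i}.\tag{7}$$

This explicit rule applies whenever $K$ is at most polynomial in $n$.

**Rule B, for $\kappa_0>0$.** Fix unit vectors $U=\{u_1,\dots,u_J\}$ that include the signed coordinate vectors and whose convex hull contains the centered ball of radius $1/(1+\eta)$. Let $\Gamma^U_\kappa(f;Q)$ be defined like $\Gamma_\kappa(f)$, under $Q$ and with directions restricted to $U$. Put $\kappa'=(1-\eta)\kappa_0$.

Let $\mathcal G_\ell$ consist of the tuples of $\ell$-Lipschitz functions $G_k:\mathbb R^d\to[1/\ell,\infty)$ for which $G_k(0)\le\ell$ and $t-\sum_ku_kG_k(t)$ is a constant $c$. Find the smallest integer $\ell$ such that some tuple in $\mathcal G_\ell$, with $g_k=G_k\circ\tilde\varphi$, satisfies

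$$g_k\in\mathcal C_{\kappa'}(\tilde P)\ \text{ for all }k,\qquad\sum_kE_{\tilde P}g_k\le(1+\eta)\Gamma^U_{\kappa'}(\tilde\varphi;\tilde P).\tag{8}$$

Use any measurable choice of such a tuple. For fixed $\ell$ the constraints are convex.

> **Algorithm 2: Product subsampling**
>
> **Step 1: Pilot.** Put $r_0=\lceil\{r(n\wedge L)\}^{1/2}\rceil$. Collect the blocks of $r_0$ machines, and compute $\tilde\beta$ and a splitting $\tilde\varphi=c+\sum_ku_kg_k$ by Rule A or B. Collect $r_0$ further blocks, and let $\tilde\mu_k$ be the average of $g_k$ over their records.
>
> **Step 2: Subsampling.** From the remaining machines form $J$ disjoint groups of size $K'=\lfloor(K-2r_0)/J\rfloor$. In group $k$, run (5) with $g_k$, $\tilde\mu_k$ and the target $r_k=(1-\eta)r\tilde\mu_k/\sum_l\tilde\mu_l$. Stop polling if $r$ machines have reported in total.
>
> **Step 3: Combination.** Solve (6) in each group and output
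> $$\hat\beta=\tilde\beta+c+\sum_ku_k\tilde\mu_ke^{\hat a_k}.$$
> If a required quantity does not exist, output $0$.

The algorithm does not depend on $P$ and never uses more than $r$ reporting machines.

**Theorem 4.** *Suppose that Assumptions 1–4 hold, and put $\tilde V=\sum_k\tilde\mu_k^2u_ku_k^T/(n^2r_k)$. Along every sequence $Q\to P$, Algorithm 2 satisfies*

$$\tilde V^{-1/2}(\hat\beta-\beta_Q)\to N(0,I_d)\ \text{ in distribution},\qquad\frac{\operatorname{tr}\tilde V}{R_*}\le\frac{(1+\eta)^4}{(1-\eta)^3}+o_P(1).$$

*Consequently,*

$$\lim_{\Lambda\to\infty}\lim_{\epsilon\to0}\limsup_{N\to\infty}\rho_N(\epsilon,\Lambda)\le\frac{(1+\eta)^4}{(1-\eta)^3}.$$

Since $\eta$ is arbitrary, Theorems 3 and 4 show that $R_*$ is the exact local asymptotic minimax risk. Theorem 4 also provides confidence regions. By the second part of Theorem 3, knowing the full likelihood brings no first-order benefit in the models it covers when $L=o(n)$.

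**Remark 2.** Both theorems remain true with $\hat\beta_{\rm QLE}$ in place of $\beta_Q$, which is the target used by Yu et al. (2022). Indeed, $\hat\beta_{\rm QLE}-\beta_Q=O_P(N^{-1/2})$ along $Q\to P$, while $NR_*\asymp e^L/(n\wedge L)\to\infty$.

## 4 Feedback and Heterogeneous Machines

Algorithm 2 broadcasts the result of a pilot before the remaining machines decide. Call a protocol *nonadaptive* if its polls depend on $\omega$ alone. The next result shows that such protocols cannot in general improve on the rate of uniform selection.

**Theorem 5.** *Let $x=1$ and $y\sim N(\beta,1)$, and suppose that Assumption 3 holds with $\kappa_0=0$. Fix $\epsilon>0$. There is an absolute constant $c>0$ such that every sequence of nonadaptive protocols with budget $r$ for all $|\beta|\le\epsilon$ satisfies*

$$\liminf_{N\to\infty}\sup_{|\beta|\le\epsilon}\operatorname{pr}_\beta\{|\hat\beta-\beta|\ge c(rn)^{-1/2}\}\ge c.$$

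The exact constant in Section 3 was obtained for identically distributed records. If the mean model is correct, the improved rate does not need that assumption. The reason is that $\prod_i\{1+\lambda s_k(z_{ji},\beta)\}$ has mean one at the true parameter, whatever the covariate and error distributions are. Here $s_k$ is the $k$th coordinate of $s$.

> **Algorithm 3: Product subsampling with $\|x\|,|y|\le B$ and $B$ known**
>
> **Step 1: Pilot.** Collect the blocks of $\lceil r/4\rceil$ machines chosen uniformly at random. Compute $\tilde\beta$ and $\tilde\Sigma=\Sigma_{\tilde P}(\tilde\beta)$. Put $\lambda=\kappa^{1/2}/\sup_{\|x\|,|y|\le B}\|s(z,\tilde\beta)\|$.
>
> **Step 2: Subsampling.** Each of the remaining $K'$ machines computes $W_{jk}=\prod_i\{1+\lambda s_k(z_{ji},\tilde\beta)\}$ for $k\le d$. It reports these numbers with probability $p_j=1\wedge\{r\sum_kW_{jk}/(4dK')\}$. Stop polling at $r$ reports in total.
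>
> **Step 3: Combination.** Put $T_k=K'^{-1}\sum_j\delta_jW_{jk}/p_j-1$ and $T=(T_1,\dots,T_d)^T$. Output $\hat\beta=\tilde\beta+(n\lambda\tilde\Sigma)^{-1}T$.

**Theorem 6.** *Suppose that the records are independent, with possibly different laws. Assume that $\|x_{ji}\|,|y_{ji}|\le B$ and $E(y_{ji}\mid x_{ji})=\psi(\beta_0^Tx_{ji})$ for a fixed $\beta_0$, and that the smallest eigenvalue of $N^{-1}\sum_{j,i}ED(z_{ji},\beta_0)$ is bounded away from zero. If $L\to\infty$, $L\le n$ and $L^2=O(r)$, then Algorithm 3 satisfies*

$$\|\hat\beta-\beta_0\|=O_P\{(rnL)^{-1/2}\}.$$

For logistic regression with $L=o(n)$, Theorem 3 shows that this rate cannot be improved.

## 5 Comparison with Weighted Subsampling

### 5.1 Subsampling Machines

Let $\bar\varphi_j=n^{-1}\sum_i\varphi(z_{ji})$. Suppose that machine $j$ reports with probability $p_j=p(Z_j)$, where $KEp_1\le r$. The linear term of the IPW estimator is $K^{-1}\sum_j\delta_j\bar\varphi_j/p_j$. By the Cauchy–Schwarz inequality and the central limit theorem, its mean squared norm is at least

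$$\frac{(E\|\bar\varphi_1\|)^2}r\sim\frac{\{E\|N(0,V)\|\}^2}{rn}.$$

This exceeds $R_*$ by a factor of order $n\wedge L$. For $d=1$ and $V=\sigma^2$, the leading terms are as follows.

| Method | Asymptotic risk |
|---|---|
| Uniform selection | $\sigma^2/(rn)$ |
| IPW of local scores, any $p$ | at least $(2/\pi)\sigma^2/(rn)$ |
| Minimax, $L=o(n)$ | $\sigma^2/(2rnL)$ |
| Minimax, $n=o(L)$ | $(\min_cE\lvert\varphi-c\rvert)^2/(rn^2)$ |

The last value can be reached at finite $\kappa_0$. If $\varphi$ is normal, its positive and negative parts have $\operatorname{Ent}(g)/Eg=\{\log(4\pi)-\gamma_E\}/2\approx0.977$, where $\gamma_E$ is Euler's constant. Beyond that value of $\kappa_0$, additional silent machines bring no first-order gain.

### 5.2 Subsampling Records Block by Block

When $r\ll N$ records are retained one at a time, the A-optimal rule of Yu et al. (2022) has asymptotic risk $(E\|\varphi\|)^2/r$. Suppose instead that the data are scanned in blocks of $n$, and that nothing passes between blocks except what has been retained. At most $r$ blocks contribute on average, so Theorem 3 applies.

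Conversely, Algorithm 2 stores $2nr_0$ pilot records and about $(1-\eta)r$ triples $(k,\tau_j,w_j)$. The pilot is $o(r)$ if $n^2(n\wedge L)=o(r)$. Under that condition, and provided a triple may be stored in place of a record, $R_*$ is also the minimax risk for this storage budget. It is smaller than the record-by-record IPW optimum by a factor of order $n(n\wedge L)$. A scan that carries running sums between blocks is outside this model.

## 6 Conclusion

Under Assumptions 1–4, the best accuracy available from $r$ reporting machines is determined by one convex quantity, $\Gamma_{L/n}$. Poisson sampling after a single pilot comes arbitrarily close to it, so further interaction cannot help to first order. Inverse probability weighting of local scores misses the optimal rate.

The results are asymptotic, and no simulations are reported. Since $L$ grows slowly, the limiting constant may be a rough guide unless $L$ is large relative to $d$. Growing dimension, fixed block size and the exact constant for heterogeneous machines are not treated here.

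# Supplementary Material

## S.1 Proofs

Throughout, $C$ denotes a constant that does not depend on $N$ and may change between occurrences.

We use standard properties of entropy. It is convex and positively homogeneous, vanishes on constants, and does not increase under conditional expectation. It also satisfies $\operatorname{Ent}(g)\le\operatorname{var}(g)/Eg$. In particular, if $b\ge1$ and $g\in\mathcal C_{b\kappa}$, then $g+(b-1)Eg\in\mathcal C_\kappa$. Hence

$$|h|_{b\kappa}\le b|h|_\kappa,\qquad\Gamma_{b\kappa}\le\Gamma_\kappa\le b\,\Gamma_{b\kappa}.\tag{S.1}$$

The entropy inequality $E(qY)\le\operatorname{Ent}(q)+\log Ee^Y$, valid for densities $q$, gives

$$|h|_{\kappa,Q}\le\sup_{\|u\|=1}\frac{\kappa+\log E_Qe^{\lambda u^Th}}\lambda\qquad(\lambda>0).\tag{S.2}$$

Along any sequence $Q\to P$,

$$\lim_{B\to\infty}\limsup_{N\to\infty}E_Q\{F^21(F>B)\}=0.\tag{S.3}$$

Finally, $\|s(z,\beta)\|+\|D(z,\beta)\|\le CF(z)$ near $\beta_P$. For $Q\in\mathcal N_\epsilon$ and small $\epsilon$, the map $-E_Qs(z,\beta)$ is therefore the gradient of a uniformly strongly convex function on a fixed ball around $\beta_P$. Its norm at $\beta_P$ is at most $\epsilon$. Thus $\beta_Q$ exists and $\beta_Q-\beta_P=O(\epsilon)$. Uniqueness follows from $\dot\psi>0$ and the positive definiteness of $\Sigma_Q(\beta_Q)$.

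### S.1.1 Proof of Theorem 1

Let $B_{j,t}$ be the intersection of the sets $A_l^c$ over steps $l\le t$ with $j_l=j$, and put $b_{j,t}=Q^n(B_{j,t})$. Given the transcript through step $t$, the unreported blocks are independent with laws $Q^n(\cdot\mid B_{j,t})$. This follows by induction, because each reply depends on one block, through a set determined by the preceding transcript. Write $B_j$ and $b_j$ for the final values.

Put $\xi_j=E(S_j\mid\mathcal T)$. For $j\ne k$, conditional independence gives $E\xi_j^T\xi_k=ES_j^TS_k=0$. Hence $I(Q,h)=\sum_jE\|\xi_j\|^2$.

If $j\in H$, then $\xi_j=S_j$. If $j\notin H$, then $u^T\xi_j=\operatorname{cov}_{Q^n}(u^TS_j,1_{B_j})/b_j$ for every unit vector $u$, with $B_j$ held fixed. By the Cauchy–Schwarz inequality,

$$\|\xi_j\|^2\le n\lambda_{\max}(Ehh^T)(b_j^{-1}-1).$$

An unreported machine stays silent at step $t$ with conditional probability $b_{j,t}/b_{j,t-1}$. Consider the process equal to $1/b_{j,t}$ until machine $j$ reports, and to zero afterwards. It is a nonnegative supermartingale starting at one. Therefore

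$$E\{(b_j^{-1}-1)1(j\notin H)\}\le1-\operatorname{pr}(j\notin H)=\operatorname{pr}(j\in H).$$

Summing over $j$ proves (1).

For (2), put $T=n|h|_{\kappa,Q}$. We may assume $0<T<\infty$. Let $b\ge1$, and let $A$ be a set of blocks with $Q^n(A)\ge e^{-bL}$. The law $Q^n(\cdot\mid A)$ has relative entropy at most $bL$ with respect to $Q^n$. Let $q$ be the $Q$-density of the average of its $n$ marginals. Then $q$ is bounded, and superadditivity and convexity of relative entropy give $\operatorname{Ent}_Q(q)\le b\kappa$. By (S.1),

$$\|E(S_1\mid A)\|=n\|E_Q(qh)\|\le bT.$$

For a unit vector $u$, this inequality cannot hold with $A=\{u^TS_1>bT\}$. Hence

$$\operatorname{pr}(u^TS_1>bT)\le e^{-bL}\qquad(b\ge1).$$

Take a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. The variable $Y_j=(1-\delta)\|S_j\|$ is at most the maximum of $u^TS_j$ over the net. Since $Ke^{-L}=r$,

$$\begin{aligned}\sum_jE\{Y_j^21(j\in H)\}&\le rT^2+KE(Y_1^2-T^2)_+\\&\le rT^2+KT^2(3/\delta)^d\int_1^\infty2be^{-bL}\,db\\&\le rT^2\{1+4(3/\delta)^d/L\}.\end{aligned}$$

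Choosing $\delta=L^{-1/(d+1)}$ proves (2). ∎

### S.1.2 Proofs of Theorems 2 and 3

We begin with the calculation behind (7).

**Lemma S.1.** *Let $Q\to P$ and $\lambda\downarrow0$. Let $\zeta=\zeta_N$ be real functions with $|\zeta|\le CF$ and $E_Q\zeta\to0$. Put $g=\{(\lambda^{-2}+\zeta^2)^{1/2}+\zeta\}/2$ and $q=g/E_Qg$. Then*

$$2\lambda E_Qg=1+o(\lambda),\qquad|q-1|\le C\lambda F,\qquad\operatorname{Ent}_Q(q)=\lambda^2\{E_Q\zeta^2/2+o(1)\}.$$

*Proof.* We have $2\lambda g=1+\lambda\zeta+e$ with $0\le e\le\min(\lambda|\zeta|,\lambda^2\zeta^2/2)$. This gives the first two claims, since $F\ge1$.

Now $\operatorname{Ent}_Q(q)=E_Q(q\log q-q+1)$. The integrand lies between $0$ and $(q-1)^2$, and is asymptotic to $(q-1)^2/2$ as $q\to1$. On $\{F\le B\}$ we have $q-1=\lambda\zeta+o(\lambda)$ uniformly. The complement contributes at most $C\lambda^2E_Q\{F^21(F>B)\}$, so (S.3) completes the proof. ∎

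*Proof of Theorem 2.* Write a coordinate of $f$ as $\{(f_i)_++t\}-\{(f_i)_-+t\}$ with $t=\kappa^{-1/2}\|f_i\|_2$. The variance bound on entropy puts both parts in $\mathcal C_\kappa$. Thus, using only coordinate directions,

$$\Gamma_\kappa(f)\le d^{1/2}(1+2\kappa^{-1/2})\|f\|_2.\tag{S.4}$$

Splittings can be added and rescaled, so $\Gamma_\kappa(\cdot)$ is a continuous seminorm on $L^2$. It vanishes on constants.

Monotonicity and continuity at finite $\kappa$ follow from (S.1). Continuity at infinity holds because every nonnegative $L^2$ function lies in $\mathcal C_\kappa$ for some finite $\kappa$.

The triangle inequality gives $\Gamma_\infty(f)\ge\min_cE\|f-c\|$. For simple $f$, splitting $f-c$ over its level sets gives equality, and (S.4) extends this to all $f$. Since $\varphi$ is not constant, $\Gamma_\kappa\ge\Gamma_\infty>0$.

We turn to (3). If $Eh=0$, every admissible splitting satisfies

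$$E(\varphi^Th)=\sum_ku_k^TE(g_kh)\le|h|_\kappa\sum_kEg_k.$$

So the supremum in (3) is at most $\Gamma_\kappa$. Conversely, the Hahn–Banach and Riesz theorems give $h\in L^2$ with $E(f^Th)\le\Gamma_\kappa(f)$ for all $f$, and equality at $f=\varphi$. Taking $f$ constant shows that $Eh=0$. Taking $f=uq$ shows that $|h|_\kappa\le1$.

Let $\mathcal A_l$ be finite $\sigma$-fields increasing to the Borel $\sigma$-field, and put $h_l=E(h\mid\mathcal A_l)$. Then $h_l$ is bounded and $E(\varphi^Th_l)\to\Gamma_\kappa$. Also $|h_l|_\kappa\le1$, because $E(qh_l)=E\{E(q\mid\mathcal A_l)h\}$. This proves (3).

It remains to consider $\kappa\to0$. Apply (7) to $\varphi$ and the eigenpairs of $V$. By Lemma S.1 with $Q=P$, the splitting is admissible for small $\kappa$, and its cost is asymptotic to $\operatorname{tr}V^{1/2}/\{2(1-\eta)\kappa\}^{1/2}$. Letting $\eta\to0$ gives the upper bound in (4).

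For the lower bound, take

$$h=E(V^{-1/2}\varphi\mid\mathcal A_l).\tag{S.5}$$

This function is bounded and centered, with $Ehh^T\preceq I_d$. By (S.2) with $\lambda=(2\kappa)^{1/2}$, we have $|h|_\kappa\le\{1+o(1)\}(2\kappa)^{1/2}$. Since $E(\varphi^Th)\to\operatorname{tr}V^{1/2}$ as $l\to\infty$, the claim follows from (3). ∎

*Proof of Theorem 3.* For bounded centered $h$ and small $\theta\in\mathbb R^d$, let $dP_\theta=(1+\theta^Th)\,dP$. The score is $h_\theta=h/(1+\theta^Th)$. By the implicit function theorem, $\beta(\theta)=\beta_{P_\theta}$ is continuously differentiable, with Jacobian $E\varphi h^T$ at zero. Its divergence there is $\gamma=E(\varphi^Th)$.

Fix $\eta\in(0,1)$. We first choose $h$ and $t_N\asymp v^{1/2}$ such that, for large $N$,

$$\gamma/t_N\ge(1-\eta)\Gamma_\kappa,\qquad|h_\theta|_{\kappa,P_\theta}\le\{1+o(1)\}t_N,\tag{S.6}$$

uniformly over any shrinking ball of values of $\theta$ centered at zero.

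If $\kappa_0=0$, take (S.5) with $l$ large and $t_N=(2\kappa)^{1/2}$. The first inequality follows from (4). The second follows from (S.2), because $h_\theta$ is uniformly bounded and centered under $P_\theta$, with covariance at most $\{1+o(1)\}I_d$.

If $\kappa_0>0$, take $t_N=1$ and a near-maximizer in (3) at $\kappa_0$. For a density $q\in\mathcal C_\kappa(P_\theta)$, put $\bar q=q(1+\theta^Th)$. Then $\bar q$ is a $P$-density with

$$\operatorname{Ent}_P(\bar q)\le\kappa+O(\|\theta\|),\qquad E_{P_\theta}(qh_\theta)=E_P(\bar qh)+O(\|\theta\|).$$

So (S.6) follows from (S.1) when $\kappa_0<\infty$, and from monotonicity in $\kappa$ when $\kappa_0=\infty$.

Put $\mathcal I=rn^2t_N^2$. Since $nt_N^2\to\infty$, Theorem 1 gives $I(P_\theta,h_\theta)\le\{1+o(1)\}\mathcal I$ uniformly on such balls.

Fix a smooth density supported on the unit ball, whose Fisher information has finite trace $I_0$. Let $\pi$ be its rescaling to radius $b\mathcal I^{-1/2}$, with $b$ fixed. On the support of $\pi$, all values $\beta(\theta)$ lie in a ball of radius $C_b\mathcal I^{-1/2}$ around $\beta_P$. Let $\bar\beta$ be the projection of $\hat\beta$ onto that ball.

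We apply the van Trees argument (Gill and Levit, 1995). With $\theta\sim\pi$ and $S_j$ formed from $h_\theta$, integration by parts in the full-data model gives

$$E\Big[\{\bar\beta-\beta(\theta)\}^T\Big\{\sum_jS_j+\nabla\log\pi(\theta)\Big\}\Big]=E\operatorname{div}\beta(\theta)=\gamma+o(1).$$

The first factor depends only on $(\mathcal T,\theta)$. We may therefore replace $\sum_jS_j$ by its conditional expectation given $(\mathcal T,\theta)$, which has mean zero given $\theta$. The Cauchy–Schwarz inequality and (S.6) yield

$$E\|\bar\beta-\beta(\theta)\|^2\ge\frac{\gamma^2+o(1)}{\mathcal I\{1+I_0/b^2+o(1)\}}\ge\frac{(1-\eta)^2+o(1)}{1+I_0/b^2}R_*.$$

Since $\mathcal IR_*\asymp1$, there is a fixed $\Lambda$ such that

$$\|\bar\beta-\beta(\theta)\|^2\le(\Lambda R_*)\wedge\|\hat\beta-\beta(\theta)\|^2.$$

For every $\epsilon$, the laws $P_\theta$ in the prior eventually belong to $\mathcal N_\epsilon$. Letting $b\to\infty$ and $\eta\to0$ proves the first assertion.

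In the parametric model, $V=\Sigma^{-1}$. Use $\beta(\theta)=\beta_P+V^{1/2}\theta$, so that $\gamma=\operatorname{tr}V^{1/2}$. The score $h_\theta=V^{1/2}s(\cdot,\beta(\theta))$ has covariance tending to $I_d$ and a uniformly bounded exponential moment. Thus (S.2) again gives (S.6) with $t_N=(2\kappa)^{1/2}$. These laws eventually lie in $\mathcal N_\epsilon$ by dominated convergence, and the rest of the proof is unchanged. ∎

### S.1.3 Proof of Theorem 4

The first lemma analyzes one group of machines. The second shows that the pilot meets its conditions.

**Lemma S.2.** *Suppose that Assumption 3 holds and $Q\to P$. Let $q>0$, $a$, $r'$ and $K'$ be nonrandom sequences with*

$$E_Qq=1,\qquad|q-1|\le Cv^{1/2}F,\qquad\operatorname{Ent}_Q(q)\le\{1-\eta+o(1)\}\kappa,$$

*and with $na\to0$, $r'\asymp r$ and $K'\asymp K$. Run (5) and (6) with $g/\tilde\mu=e^aq$. Then $nr'^{1/2}(\hat a-a)\to N(0,1)$ in distribution, and the number of reports is $r'\{1+o_P(1)\}$.*

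*Proof.* Drop the machine index. Put $X_t=\prod_{i\le t}q(z_i)$, so that $W_t=e^{ta}X_t$, and let $\xi=\delta we^{-\tau a}$. Let $\bar E$ and $\overline{\operatorname{pr}}$ refer to i.i.d. records with law $q\,dQ$.

Since $pw=W_\tau/M$, a change of measure at the bounded stopping time $\tau$ gives

$$ME(\xi Y)=E(X_\tau Y)=\bar EY\tag{S.7}$$

for every nonnegative function $Y$ of the records up to time $\tau$. In particular, $E\sum_j\xi_j=r'$.

*Crossings are rare.* Under the tilted law, $\log q$ has mean $\operatorname{Ent}_Q(q)$. Its second moment is at most $E_Q(q-1)^2\le Cv$, because $t\log^2t\le(t-1)^2$. Let

$$A=\Big\{\max_{t\le n}\log X_t>(1-\eta/2)L\Big\}.$$

Kolmogorov's inequality gives $\overline{\operatorname{pr}}(A)\le Cnv/L^2\le C/L$. As $\log M=L+O(1)$, we have $\max_{0\le t\le n}W_t/M\le Ce^{-\eta L/2}$ outside $A$. Hence, for the crossing event $\mathcal O=\{W_\tau>M\}$ and large $N$,

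$$\overline{\operatorname{pr}}(\mathcal O)\le C/L,\qquad\max_{0\le t\le n}\bar E(1\wedge W_t/M)\le C/L.\tag{S.8}$$

*Overshoots are negligible.* On $\mathcal O$ we have $w=e^aq(z_\tau)W_{\tau-1}/M$ and $W_{\tau-1}\le M$. Fix $B\ge2$ and separate the cases $q(z_\tau)\le B$ and $q(z_\tau)>B$. Independence of $z_t$ and $W_{t-1}$ gives

$$e^{-a}\bar E(w1_{\mathcal O})\le B\,\overline{\operatorname{pr}}(\mathcal O)+\sum_{t=1}^n\bar E(1\wedge W_{t-1}/M)\,E_Q\{q^21(q>B)\}.$$

On $\{q>B\}$ we have $q^2\le4(q-1)^2\le CvF^2$ and $F\ge(B-1)/C$. By (S.8), the right side is at most

$$\frac{CB}L+\frac{Cnv}LE_Q\big[F^21\{F\ge(B-1)/C\}\big].$$

Recall that $nv\le L$. Letting $N\to\infty$ and then $B\to\infty$, we obtain from (S.3) that

$$\bar E(w1_{\mathcal O})\to0.\tag{S.9}$$

*The estimating function is asymptotically normal.* Write $\xi=\xi'+\xi''$ with $\xi''=\xi1_{\mathcal O}$. By (S.7)–(S.9),

$$E\sum_j\xi_j''=r'\,\overline{\operatorname{pr}}(\mathcal O)=o(r'),\qquad\operatorname{var}\sum_j\xi_j''\le r'\bar E(we^{-\tau a}1_{\mathcal O})=o(r').$$

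Outside $\mathcal O$, we have $\tau=n$ and $w=1$. So $e^{na}\sum_j\xi_j'$ is binomial, with mean asymptotic to $r'$ and success probability tending to zero. It follows that

$$r'^{-1/2}\Big(\sum_j\xi_j-r'\Big)\to N(0,1).$$

Both $\sum_j\xi_j'$ and $\sum_j\xi_j$ equal $r'\{1+o_P(1)\}$. Up to factors $1+o(1)$, the number of reports and $\sum_j\xi_j\tau_j/n$ lie between these two sums. They therefore also equal $r'\{1+o_P(1)\}$.

*Inversion.* When there is at least one report, $\Psi(b)=\sum_j\xi_je^{-\tau_jb}$ is strictly decreasing, and $\Psi(\hat a-a)=r'$. For fixed $t$, expanding the exponential gives

$$r'^{-1/2}\big[\Psi\{t/(nr'^{1/2})\}-r'\big]=r'^{-1/2}\Big(\sum_j\xi_j-r'\Big)-t+o_P(1).$$

The left side is nonpositive exactly when $nr'^{1/2}(\hat a-a)\le t$. This proves the lemma. ∎

**Lemma S.3.** *Suppose that Assumptions 1–4 hold and $Q\to P$. With the pilots held fixed, put $\mu_k=E_Qg_k$, $q_k=g_k/\mu_k$ and $a_k=\log(\mu_k/\tilde\mu_k)$. The splitting exists with probability approaching one, and:*

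1. *$|q_k-1|\le Cv^{1/2}F$ and $C^{-1}\le v^{1/2}\mu_k\le C$, with probability approaching one;*
2. *$\operatorname{Ent}_Q(q_k)\le\{1-\eta+o_P(1)\}\kappa$;*
3. *$\sum_k\mu_k\le\{(1+\eta)^2/(1-\eta)+o_P(1)\}\Gamma_\kappa$;*
4. *$na_k=o_P(1)$;*
5. *$\tilde\beta+E_Q\tilde\varphi-\beta_Q=o_P(R_*^{1/2})$.*

*Proof.* Let $n_0=nr_0$. Chebyshev's inequality gives

$$E_{\tilde P}s(z,\beta_Q)=O_P(n_0^{-1/2}),\qquad\Sigma_{\tilde P}(\beta_Q)-\Sigma_Q(\beta_Q)=O_P(n_0^{-1/2}).$$

By Assumption 2, the pilot objective is uniformly strongly convex on a fixed ball around $\beta_P$, with probability approaching one. Thus $\tilde\beta-\beta_Q$ and $\Sigma_{\tilde P}(\tilde\beta)-\Sigma_Q(\beta_Q)$ are $O_P(n_0^{-1/2})$. Taylor expansion gives

$$\tilde\beta+E_Q\tilde\varphi-\beta_Q=\{I_d-\Sigma_{\tilde P}(\tilde\beta)^{-1}\Sigma_Q(\beta_Q)\}(\tilde\beta-\beta_Q)+O_P(n_0^{-1})=O_P(n_0^{-1}).$$

Since $n_0^2R_*\asymp n\to\infty$, part 5 follows. We also have $\|\tilde\varphi-\varphi\|\le o_P(1)F$ pointwise.

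Let $\nu$ be the law of $\varphi$ under $P$. By (S.3) and the weak law for uniformly integrable arrays, the laws of $\tilde\varphi$ under $\tilde P$ and under $Q$ converge in probability to $\nu$, both weakly and in second moment. Equivalently, they converge in the quadratic Wasserstein distance $\mathcal W_2$.

*Parts 1–3 under Rule A.* Apply Lemma S.1 with $\zeta=\pm\tilde e_i^T\tilde\varphi$. We have $E_Q\zeta=o_P(1)$ and $E_Q\zeta^2=\tilde\sigma_i^2+o_P(1)$. Hence

$$\operatorname{Ent}_Q(q_{i,\pm})=\{1-\eta+o_P(1)\}\kappa,\qquad\mu_{i,\pm}=\frac{1+o_P(1)}{2\lambda_i}.$$

The $\tilde\sigma_i^2$ converge to the eigenvalues of $V$, so parts 1–3 follow from Lemma S.1 and (4).

*Parts 1–3 under Rule B.* We need three observations.

First, each unit vector is a nonnegative combination of members of $U$ with total coefficient at most $1+\eta$. As $\mathcal C_{\kappa'}$ is a convex cone, (S.1) gives

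$$0<\Gamma^U_{\kappa'}(\varphi;P)\le\frac{1+\eta}{1-\eta}\Gamma_{\kappa_0}.\tag{S.10}$$

Second, $\Gamma^U_{\kappa'}(f;Q)$ depends only on the law of $f$, since each $g_k$ can be replaced by $E_Q(g_k\mid f)$. Applying subadditivity and (S.4) on a coupling shows that it is Lipschitz in $\mathcal W_2$. Hence $\Gamma^U_{\kappa'}(\tilde\varphi;\tilde P)\to\Gamma^U_{\kappa'}(\varphi;P)$ in probability.

Third, for $a,b\ge0$,

$$|a\log a-b\log b|\le(1+a+b)|a-b|+2|a-b|^{1/2}.$$

So entropy is uniformly continuous on $L^2$-bounded sets of nonnegative functions. For fixed $\ell$, the means and entropies of $G_k\circ\tilde\varphi$ under $\tilde P$ and $Q$ therefore converge to those of $G_k$ under $\nu$, uniformly over $\mathcal G_\ell$.

We now show that the selected $\ell$ stays bounded. Choose functions $G_k\in\mathcal C_{\kappa'}(\nu)$ that split the identity map in the directions $U$, with cost strictly below $(1+\eta)\Gamma^U_{\kappa'}(\varphi;P)$. Add a small constant $\alpha>0$ to each and adjust $c$. This makes the entropy constraints strict and preserves the strict cost bound.

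Approximate the resulting functions in $L^2(\nu)$ by Lipschitz functions $G_k^\circ\ge\alpha$. The residual $t-c-\sum_ku_kG_k^\circ(t)$ is Lipschitz and arbitrarily small in $L^2(\nu)$. Add the positive and negative parts of its coordinates to the functions attached to the corresponding signed coordinate vectors. The splitting identity then holds for every $t$, and the strict inequalities persist.

We have thus found a fixed tuple in some $\mathcal G_{\ell_*}$ that satisfies (8) with probability approaching one. On that event the selected tuple also lies in $\mathcal G_{\ell_*}$, so

$$1/\ell_*\le g_k\le\ell_*(1+\|\tilde\varphi\|).$$

This gives part 1, because $v$ is bounded away from zero. Uniform convergence, (8) and (S.10) give part 3, and also part 2 when $\kappa_0<\infty$. When $\kappa_0=\infty$, part 2 holds because $\operatorname{Ent}_Q(q_k)=O_P(1)$.

*Part 4.* The second pilot is independent of $g_k$. By part 1 and Chebyshev's inequality,

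$$n(\tilde\mu_k/\mu_k-1)=O_P\{n(v/n_0)^{1/2}\}=O_P\{(nv/r)^{1/4}\}=o_P(1).\qquad∎$$

*Proof of Theorem 4.* First ignore the cap on the number of reports. Choose events, determined by the pilots and of probability approaching one, on which part 1 of Lemma S.3 holds and its normalized $o_P$ terms are bounded by a deterministic null sequence.

Along any sequence of pilots in these events, $r_k\asymp r$ and Lemma S.2 applies to every group. The groups are conditionally independent. Thus the variables $nr_k^{1/2}(\hat a_k-a_k)$ converge jointly to independent standard normals. The total number of reports is $2r_0+(1-\eta)r\{1+o_P(1)\}$. Since $r_0=o(r)$, the cap is inactive with probability approaching one.

The splitting gives $E_Q\tilde\varphi=c+\sum_ku_k\mu_k$. By parts 4 and 5 of Lemma S.3,

$$\hat\beta-\beta_Q=\sum_ku_k\mu_k(e^{\hat a_k-a_k}-1)+o_P(R_*^{1/2})=\sum_ku_k\tilde\mu_k(\hat a_k-a_k)+o_P(R_*^{1/2}).$$

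The directions contain an orthonormal basis, so all eigenvalues of $\tilde V$ have exact order $R_*$. The normal limit follows, conditionally on the pilots and hence unconditionally. Part 3 gives

$$\operatorname{tr}\tilde V=\frac{(\sum_k\tilde\mu_k)^2}{(1-\eta)rn^2}\le\Big\{\frac{(1+\eta)^4}{(1-\eta)^3}+o_P(1)\Big\}R_*.$$

The truncated loss is bounded and continuous. Its expectation therefore has upper limit at most $(1+\eta)^4/(1-\eta)^3$ along every sequence $Q\to P$. If the last assertion of the theorem failed for some $\Lambda$, a diagonal choice of $\epsilon_N\to0$ and $Q_N\in\mathcal N_{\epsilon_N}$ would contradict this. ∎

### S.1.4 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* The block score is $S_j=n(\bar y_j-\beta)$. By nonadaptivity and sufficiency, the function

$$\Pi(t)=\sum_j\operatorname{pr}(j\in H\mid\bar y_j=t)\le K$$

does not depend on $\beta$. Let $f_n$ be the $N(0,1/n)$ density. Integrating the budget over $|\beta|\le\epsilon$ gives

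$$\{1-o(1)\}\int_{|t|\le3\epsilon/4}\Pi(t)\,dt\le2\epsilon r.$$

The integral over $|\beta|\le\epsilon/2$ of the first term on the right of (1) is

$$\int_{|\beta|\le\epsilon/2}\int\Pi(t)\,n^2(t-\beta)^2f_n(t-\beta)\,dt\,d\beta\le n\int_{|t|\le3\epsilon/4}\Pi(t)\,dt+CKne^{-n\epsilon^2/64}.$$

The last term is $o(rn)$ because $L=o(n)$. By (1), the average transcript information over $[-\epsilon/2,\epsilon/2]$ is at most $\{3+o(1)\}rn$.

Partition this interval into equal subintervals of length between $(rn)^{-1/2}/2$ and $(rn)^{-1/2}$. On one of them the average information is at most $4rn$. Put the cosine-squared prior on that subinterval. Its density is at most twice the uniform density, and its Fisher information is at most $16\pi^2rn$.

Let $\bar\beta$ be the projection of $\hat\beta$ onto the subinterval. The van Trees argument gives

$$rn\,E(\bar\beta-\beta)^2\ge(8+16\pi^2)^{-1}.$$

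Since $rn(\bar\beta-\beta)^2\le1$ and $|\bar\beta-\beta|\le|\hat\beta-\beta|$, the conclusion follows. ∎

*Proof of Theorem 6.* Put $\Delta=\tilde\beta-\beta_0$ and $\Sigma_{ji}=ED(z_{ji},\beta_0)$. Let $\bar\Sigma$ be the average of $\Sigma_{ji}$ over the machines outside the pilot. The pilot machines are a simple random sample, and the scores at $\beta_0$ are independent, bounded and centered. Chebyshev's inequality and local strong convexity give

$$\Delta=O_P\{(rn)^{-1/2}\},\qquad\tilde\Sigma-\bar\Sigma=O_P(r^{-1/2}),\qquad\tilde\Sigma^{-1}=O_P(1).$$

With probability approaching one, $n\lambda\asymp(nL)^{1/2}$. Hence $n\lambda\|\Delta\|=O_P\{(L/r)^{1/2}\}=o_P(1)$.

Condition on the pilot, and first ignore the cap. All factors of $W_{jk}$ are nonnegative because $\kappa\le1$. The mean model gives $Es(z_{ji},\tilde\beta)=-\Sigma_{ji}\Delta+O(\|\Delta\|^2)$ uniformly in $j$ and $i$. Independence then yields, uniformly in $j$,

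$$EW_{jk}=1-\lambda\sum_i(\Sigma_{ji}\Delta)_k+O_P(L/r),\qquad EW_{jk}^2\le\exp(Cn\lambda\|\Delta\|+L)=O_P(K/r).$$

The expected number of second-round reports is thus at most $r\{1+o_P(1)\}/4$. By Chebyshev's inequality, the cap is inactive with probability approaching one.

Since $W_{jk}^2/p_j\le W_{jk}^2+4dK'W_{jk}/r$, the conditional variance of $T_k$ is $O_P(1/r)$. Using $L^2=O(r)$, we obtain $T=-n\lambda\bar\Sigma\Delta+O_P(r^{-1/2})$. Therefore

$$\hat\beta-\beta_0=(I_d-\tilde\Sigma^{-1}\bar\Sigma)\Delta+O_P\{(rnL)^{-1/2}\}.$$

The first term is $O_P(r^{-1}n^{-1/2})$, which is of smaller order. ∎

## References

Ai, M., Yu, J., Zhang, H., and Wang, H. (2021), "Optimal subsampling algorithms for big data regressions," *Statistica Sinica*, 31, 749–772.

Barnes, L. P., Han, Y., and Özgür, A. (2020), "Lower bounds for learning distributions under communication constraints via Fisher information," *Journal of Machine Learning Research*, 21. arXiv:1902.02890.

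Barnes, L. P., and Özgür, A. (2021), "Fisher information and mutual information constraints," arXiv:2102.05802.

Chen, W., Horváth, S., and Richtárik, P. (2022), "Optimal client sampling for federated learning," *Transactions on Machine Learning Research*. arXiv:2010.13723.

Csiszár, I. (1984), "Sanov property, generalized I-projection and a conditional limit theorem," *Annals of Probability*, 12, 768–793.

Dhulipala, A. K., Fragouli, C., and Orlitsky, A. (2010), "Silence-based communication," *IEEE Transactions on Information Theory*, 56, 350–366.

Elfving, G. (1952), "Optimum allocation in linear regression theory," *Annals of Mathematical Statistics*, 23, 255–262.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Msechu, E. J., and Giannakis, G. B. (2012), "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Transactions on Signal Processing*, 60, 400–414.

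Rago, C., Willett, P., and Bar-Shalom, Y. (1996), "Censoring sensors: a low-communication-rate scheme for distributed detection," *IEEE Transactions on Aerospace and Electronic Systems*, 32, 554–568.

Ting, D., and Brochu, E. (2018), "Optimal subsampling with influence functions," *Advances in Neural Information Processing Systems*, 31.

Wald, A. (1944), "On cumulative sums of random variables," *Annals of Mathematical Statistics*, 15, 283–296.

Wang, H., and Kim, J. K. (2022), "Maximum sampled conditional likelihood for informative subsampling," *Journal of Machine Learning Research*, 23.

Wang, H., Yang, M., and Stufken, J. (2019), "Information-based optimal subdata selection for big data linear regression," *Journal of the American Statistical Association*, 114, 393–405.

Wang, H., Zhu, R., and Ma, P. (2018), "Optimal subsampling for large sample logistic regression," *Journal of the American Statistical Association*, 113, 829–844.

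Wang, L., and Xi, N. M. (2026), "Optimal subsampling beyond first order: pooling with a self-sizing pilot," arXiv:2612.11341.

Waudby-Smith, I., and Ramdas, A. (2024), "Estimating means of bounded random variables by betting," *Journal of the Royal Statistical Society, Series B*, 86, 1–27.

Yu, J., Wang, H., Ai, M., and Zhang, H. (2022), "Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data," *Journal of the American Statistical Association*, 117, 265–276. arXiv:2005.10435.
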